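# Duplicate Clusters in Distributional Determinantal Mixtures: An Exact Limit Law and a Coulomb Threshold for Repulsion

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributional determinantal point process (dDPP) mixture clusters probability distributions using a sliced Wasserstein generalized likelihood and a repulsive prior. In practice, its candidate atoms are the observations themselves. We determine when this procedure recovers the number of clusters. Suppose that the data lie in a smooth family of dimension $p$ and that the population risk has a nondegenerate minimizer with $k$ atoms. The posterior is consistent for $k$ if $p\le2$. For $3\le p\le\infty$ it is not, however well separated the clusters are. It concentrates on a random set of atoms in which population clusters are split into large, nearly identical duplicates. We find the exact limit law of their number. Its generating function is a ratio of Fredholm determinants, and it does not involve the prior. We also find the repulsion needed to remove the duplicates. A pair potential $r^{-\nu}$ restores consistency if and only if $\nu>p-2$, so the threshold is the Coulomb potential. One explicit modification of the dDPP is consistent in every dimension, finite or infinite.

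## 1 Introduction

We derive the limiting number of clusters in the dDPP mixture of Nguyen et al. (2026), with the observed distributions as candidate atoms. We then determine how strong a repulsive prior must be for this number to be correct.

Repulsive priors were introduced to remove redundant mixture components (Petralia et al., 2012; Xu et al., 2016; Beraha et al., 2025). Existing theory gives them a modest asymptotic role. Well-specified finite mixtures are consistent for the number of components without repulsion (Guha et al., 2021). Song et al. (2025) prove the same for determinantal priors and quantify how repulsion lowers the probability of redundant components.

Two kinds of inconsistency are well known. Dirichlet process (DP) mixtures add clusters of vanishing relative size (Miller and Harrison, 2014; Ascolani, 2026). The number of components also diverges when the best-fitting mixture is infinite (Cai et al., 2021).

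Nguyen et al. (2026) extend repulsive mixtures to distribution-valued data. They prove that the posterior concentrates on the risk minimizers when the set of candidate atoms is fixed and finite, and they leave clustering consistency open. In their applications, the candidate set is the sample, so it grows with the sample size. This choice is natural for complex objects, because only pairwise distances are needed. It also underlies exemplar and medoid clustering (Lashkari and Golland, 2007; Tarlow et al., 2008; Gianella et al., 2026).

We show that it creates a third kind of inconsistency. No observation sits exactly at a cluster center, and several nearby observations can together imitate the center better than any one of them. In dimension $p$, the nearest observations are at distance $r\asymp N^{-1/p}$, and the gain in log likelihood has order $Nr^2=r^{2-p}$. A determinantal prior charges only order $\log(1/r)$. Theorem 1 gives the exact law of the resulting duplicates, including when $p=\infty$. Theorem 2 shows that $r^{2-p}$ is the sharp threshold for a repulsive potential.

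The closest results come from other fields. Duval and Peyré (2015) show that the Lasso on a fine one-dimensional grid replaces spikes by pairs. The mean of our limit law has the same form as the degrees-of-freedom formula of Poon and Peyré (2019) for the off-the-grid Lasso. Our geometric argument adapts the mixed complex of Edelsbrunner (1999), whose binomial volume identity in the isotropic case is given by Edelsbrunner and Nikitenko (2020, Corollary 5.1). We know of no earlier limit law for the number of atoms in an exemplar mixture, Bayesian or not, and of no earlier sharp threshold for the singularity of a repulsive prior.

Section 2 states the model and assumptions. Section 3 gives the limit law, and Section 4 the threshold. Section 5 contains examples, and Section 6 concludes. All proofs are in the Supplementary Materials.

We write $P\varphi=\int\varphi\,dP$. The empirical measure is $\mathbb P_N$, the norm of $L^2(\mathbb P_N)$ is $\|\cdot\|_N$, and $\Rightarrow$ denotes convergence in law. Positive constants $c,C$ may change from line to line.

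## 2 Sliced Wasserstein Mixtures with Observed Atoms

Let $\Psi(F)(v,t)$ be the $t$-quantile of the projection of a distribution $F$ on the direction $v$. The sliced Wasserstein distance is $\mathrm{SW}_2(F,F')=\|\Psi(F)-\Psi(F')\|$, with the norm of $L^2(\mathbb S^{d-1}\times[0,1])$.

**Assumption 1 (Data).** The observations are $F_{X_1},\dots,F_{X_N}$, where the $X_i$ are i.i.d. with law $P$. This law has a bounded density $f$ with respect to the uniform product measure $\mu$ on $\mathcal U=\prod_{i\le p}[-\sigma_i,\sigma_i]\subset H$. One of the following holds.

* **(F)** $p<\infty$, $H=\mathbb R^p$, and $x\mapsto\Psi(F_x)$ is an injective $C^4$ immersion near $\mathcal U$.
* **(I)** $p=\infty$, $H=\ell^2$, $\sigma_i\asymp i^{-s}$ with $s>3/2$, and $\mathrm{SW}_2(F_x,F_y)=\|x-y\|$.

In both cases $\mathcal U$ is compact and $\mathrm{SW}_2(F_x,F_y)\asymp\|x-y\|$. The parametrization is used only in the analysis. We identify $F_x$ with $x$ and put
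$$\ell(x,\theta)=e^{-w\,\mathrm{SW}_2^2(x,\theta)},\qquad \ell_G(x)=\int\ell(x,\theta)\,G(d\theta),\qquad L(\theta,\theta')=e^{-\gamma\,\mathrm{SW}_2^2(\theta,\theta')}.$$

**Definition 1 (Prior).** Let $U:(0,\infty)\to[0,\infty)$ be nonincreasing. The support of $G$ is a nonempty set $S\subset\{X_1,\dots,X_N\}$ with probability proportional to
$$N^{-|S|}\varrho(S),\qquad \varrho(S)=\det(\mathbf L_S)\exp\Big\{-\sum_{\{\theta,\theta'\}\subset S}U\big(\mathrm{SW}_2(\theta,\theta')\big)\Big\}.\tag{1}$$
Here $\mathbf L_S$ is the matrix of $L$ on $S$, and the sum is over pairs of distinct points. Given $S$, the weights are $\mathrm{Dirichlet}(a,\dots,a)$.

The case $U=0$ is the dDPP prior with base measure uniform on the sample. The posterior $\Pi_N$ reweights the prior by $\prod_i\ell_G(X_i)$. Given $G$, observation $i$ is allocated independently to the atom $\theta$ with probability proportional to $G\{\theta\}\ell(X_i,\theta)$. Let $k_N$ be the number of occupied atoms.

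The target is the minimizer of the population risk $-P\log\ell_G$.

**Assumption 2 ($k$ population clusters).** There is a mixing measure $G^*=\sum_{j=1}^k\pi_j\delta_{\theta_j}$, with positive weights and distinct atoms, such that the following hold.

1. We have $|\theta_{j,i}|<\sigma_i$ for all $i,j$, and $f$ is continuous and positive at each $\theta_j$.
2. Put $\phi_\theta=\ell(\cdot,\theta)/\ell_{G^*}$. The function $g(\theta)=1-P\phi_\theta$ vanishes at the $\theta_j$, is positive elsewhere on $\mathcal U$, and satisfies $\nabla^2g(\theta_j)\succeq cI$.

The inequality $g\ge0$ is the optimality condition of Lindsay (1983), so the second condition says that $G^*$ is a nondegenerate minimizer. We call the posterior *consistent* if $\Pi_N(k_N=k)\to1$ in probability. Separated clusters of arbitrary shape satisfy the assumption.

**Proposition 1.** Under Assumption 1, suppose that $\mathrm{SW}_2(x,y)=\|x-y\|$ and $P=\sum_{j\le k}\alpha_jP_j$ with all $\alpha_j>0$. Suppose that $P_j$ has mean $m_j$ and is supported in a ball of radius $R_0$, where $2wR_0^2<1$. Let $f$ be continuous and positive within distance $\varepsilon$ of each $m_j$. Then Assumption 2 holds once $\min_{i\ne j}\|m_i-m_j\|$ exceeds a constant depending only on $w,R_0,\varepsilon$ and $(\alpha_j)$.

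The proof is in Section A.1.

## 3 A Determinantal Law for the Number of Clusters

### 3.1 The Limit Law

Partition $\mathcal U$ into the Voronoi cells $V_1,\dots,V_k$ of the $\theta_j$. Define
$$A_j=\pi_j\nabla^2g(\theta_j),\qquad q_j(h)=\tfrac12\langle h,A_jh\rangle,\qquad D_jh=\pi_j\langle\nabla_\theta\phi_{\theta_j},h\rangle\in L^2(P).$$
Let $M_j$ be $D_j$ followed by projection onto the orthogonal complement of $\phi_{\theta_1},\dots,\phi_{\theta_k}$ in $L^2(P)$. On $H^k$, set
$$A=\mathrm{diag}(A_1,\dots,A_k),\qquad B=(M_i^*M_j)_{i,j\le k},\qquad \Lambda=A^{-1/2}BA^{-1/2}.$$
Each $D_j$ is Hilbert–Schmidt, so $\Lambda$ is trace class. Denote its eigenvalues by $\Lambda_1,\Lambda_2,\dots$. We use the scales
$$(r_N,t_N)=\big(N^{-1/p},\,N^{2/p}\big)\ \text{ in (F)},\qquad (r_N,t_N)=\big((\log N)^{1/2-s},\,(\log N)^{2s}\big)\ \text{ in (I)}.$$

Let $\hat G_N$ maximize $\prod_i\ell_G(X_i)$ among mixing measures supported on the sample. This is the estimator of Lashkari and Golland (2007). Let $\hat S_N$ be its support.

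**Theorem 1 (Determinantal law).** Let Assumptions 1 and 2 hold with $3\le p\le\infty$.

(i) We have $(|\hat S_N\cap V_j|-1)_{j\le k}\Rightarrow(\kappa_j)_{j\le k}$, where
$$\mathbb E\prod_{j=1}^kz_j^{\kappa_j}=\frac{\det(I+Z\Lambda)}{\det(I+\Lambda)},\qquad Z=\mathrm{diag}(z_1I,\dots,z_kI).\tag{2}$$
All atoms of $\hat G_N$ in $V_j$ are within $O_P(r_N)$ of $\theta_j$. The reciprocal of the smallest weight is $O_P(1)$.

(ii) Under the dDPP prior, for all $\gamma,a,\varepsilon>0$,
$$\Pi_N\big(\operatorname{supp}G=\hat S_N,\ \ k_N=|\hat S_N|,\ \ \|G-\hat G_N\|_{TV}<\varepsilon\big)\to1$$
in probability. Hence, under the joint law of the data and a posterior draw,
$$k_N\Rightarrow k+\sum_i\mathrm{Bernoulli}\Big(\frac{\Lambda_i}{1+\Lambda_i}\Big),$$
with independent summands. The operator $\Lambda$ is injective, and so $\mathbb E\,\Pi_N(k_N=k)\to1/\det(I+\Lambda)<1$.

(iii) The conclusion $\Pi_N(\|G-\hat G_N\|_{TV}<\varepsilon)\to1$ also holds for a DP prior with fixed concentration and the same base measure. It holds as well for the dDPP without the factor $N^{-|S|}$, whose correlation matrix is $\mathbf L(I+\mathbf L)^{-1}$.

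The proof is in Section A.4. The posterior becomes certain of a number of clusters that depends on the sample. Each duplicate holds a positive fraction of the data, so discarding small clusters does not remove it. Since duplicate atoms approach each other, an observation chooses among them with probabilities that asymptotically do not depend on its value.

The right side of (2) has the form of the count generating function of a determinantal process. It comes from the likelihood, and it contains neither $\gamma$ nor $a$. By part (iii), the dDPP and the DP asymptotically select the same large atoms.

### 3.2 A Random Quadratic Program

The proof reduces the mixture to a local optimization problem. A *configuration* is a countable family of points $(E_i,Y_i)\in\mathbb R\times L^2(P)$, divided into $k$ nonempty blocks. It is *tame* if, for every $K$, only finitely many points satisfy $E_i\le K(1+\|Y_i\|)$. We minimize
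$$Q(\lambda)=\sum_i\lambda_iE_i+\tfrac12\|y\|^2,\qquad y=\sum_i\lambda_iY_i,$$
over finitely supported $\lambda\ge0$ with unit sum on each block.

**Definition 2.** A feasible $\lambda$ is a *solution* if there are numbers $c_j$ such that the slacks
$$\varsigma_i=E_i+\langle y,Y_i\rangle-c_j,\qquad i\text{ in block }j,$$
are nonnegative and vanish on the support of $\lambda$. A solution is *regular* if the slacks are positive off its support, and $\sum_iv_iY_i\neq0$ for every nonzero vector $v$ on the support with zero block sums.

A *limit configuration* has independent blocks of the following form.

* In (F), $(E,Y)=(|\zeta|^2/2,\ M_jA_j^{-1/2}\zeta)$, where $\zeta$ runs over a homogeneous Poisson process in $\mathbb R^p$.
* In (I), $E$ runs over a Poisson process with intensity $\tau_je^{\tau_jE}dE$, for some $\tau_j>0$. The marks $Y$ are independent $N(0,M_jA_j^{-1}M_j^*/\tau_j)$.

**Proposition 2.** Almost surely, a limit configuration is tame and has a regular solution. If that solution uses $1+\kappa_j$ points of block $j$, then $(\kappa_j)$ satisfies (2), whatever the intensities are.

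**Proposition 3.** There are constants $0\le u_{N,j}=O(r_N^2)$ with the following property. For $X_i\in V_j$, put in block $j$ the point
$$E_i=t_N\{q_j(X_i-\theta_j)-u_{N,j}\},\qquad Y_i=\sqrt{t_N}\,M_j(X_i-\theta_j).\tag{3}$$
Every subsequence has a further subsequence along which this configuration converges in law, on each window $\{E\le x\}$, to a limit configuration. Moreover, for each $K$, the positive part of $\sup\{E_i:E_i\le K(1+\|Y_i\|)\}$ is $O_P(1)$.

The proofs are in Sections A.2 and A.3.

## 4 How Much Repulsion Is Needed

**Theorem 2 (Coulomb threshold).** Let Assumptions 1 and 2 hold, and use the prior (1). Conditions on $U(r)$ refer to $r\to0$.

(a) If $p\le2$, the posterior is consistent for every $U$, including $U=0$.

(b) Let $3\le p<\infty$. The posterior is consistent if $r^{p-2}U(r)\to\infty$, and it is not consistent if $U(r)=O(r^{2-p})$. If $U(r)=o(r^{2-p})$, Theorem 1(ii) holds unchanged.

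(c) Let $p=\infty$. The posterior is consistent if $\liminf r\log U(r)>0$. If $U(r)=O(r^{-\nu})$ for some $\nu$, Theorem 1(ii) holds unchanged.

The proof is in Section A.5. The following consequence is immediate.

**Corollary 1.** Let $\tau,\nu,r_0>0$. The potential $U(r)=\tau r^{-\nu}$ gives a consistent posterior if and only if $\nu>p-2$. The potential $U(r)=\tau(e^{r_0/r}-1)$ gives a consistent posterior for every $1\le p\le\infty$.

Power potentials are the ones used by Petralia et al. (2012). The exponential potential requires no knowledge of the dimension or of the separation between clusters.

**Remark 1.** For any finite $p$, the proof of (a) also gives consistency for a fixed base measure whose density is bounded, and bounded below near the $\theta_j$. Thus in (F) the duplicates are caused by restricting the atoms to the sample.

## 5 Examples

### 5.1 Families of Distributions

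For a normal distribution $N(m,\Sigma)$ on $\mathbb R^d$, we have $\Psi(v,t)=v^\top m+(v^\top\Sigma v)^{1/2}\Phi^{-1}(t)$. A box of parameters with $\Sigma\succ0$ therefore satisfies (F) with $p=d(d+3)/2$. Under Assumption 2, the dDPP is consistent for univariate normal distributions and inconsistent for bivariate ones.

For a nonparametric example, take $d=1$, $s>2$ and the quantile functions
$$t\mapsto bt+\sqrt2\sum_ix_i\cos(i\pi t),\qquad b>\sqrt2\,\pi\sum_ii\sigma_i .$$
These are increasing, and orthonormality of the cosines gives (I).

### 5.2 One Homogeneous Population

Let $\mathrm{SW}_2(x,y)=\|x-y\|$ and $P=\mu$, and put $\beta_i=2w\sigma_i^2/3$. Take $G^*=\delta_0$. The bound $\sinh(x)/x\le e^{x^2/6}$ gives
$$g(h)\ge1-\exp\Big\{-w\sum_i(1-\beta_i)h_i^2\Big\}.$$
So Assumption 2 holds with $k=1$ whenever $\max_i\beta_i<1$. Here $A=2w\,\mathrm{diag}(1-\beta_i)$ and $B=2w\,\mathrm{diag}(\beta_i)$. For $p\ge3$, Theorem 1 gives
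$$k_N\Rightarrow1+\sum_i\mathrm{Bernoulli}(\beta_i),\qquad \sum_i\beta_i=w\,\mathbb E\,\mathrm{SW}_2^2(X_1,X_2).$$

Nguyen et al. (2026) calibrate $w$ against the reciprocal of a typical squared pairwise distance. With $w=1/\mathbb E\,\mathrm{SW}_2^2(X_1,X_2)$ and $p$ equal sides, the limit is $1+\mathrm{Binomial}(p,1/p)$. The single population is then reported as one cluster with limiting probability $(1-1/p)^p<1/e$.

## 6 Conclusion

When atoms are chosen among the observations, determinantal repulsion does not prevent duplicate clusters in dimension three or more. The duplicates follow the law (2), and a sufficiently singular pair potential removes them.

Our results concern the exact posterior, fully observed distributions, and a nondegenerate finite risk minimizer. In infinite dimension, they require a flat family, and the approximation errors in the proof decay only logarithmically. Curved infinite-dimensional families and nonsmooth families of discrete distributions are not covered.

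## References

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Beraha, M., Argiento, R., Camerlenghi, F. and Guglielmi, A. (2025). Bayesian mixture models with repulsive and attractive atoms. *J. R. Stat. Soc. B*.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.

Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. *ICML*.

Davis, R. and Resnick, S. (1991). Extremes of moving averages of random variables with finite endpoint. *Ann. Probab.* 19.

Duval, V. and Peyré, G. (2015). Sparse spikes deconvolution on thin grids. arXiv:1503.08577.

Edelsbrunner, H. (1999). Deformable smooth surface design. *Discrete Comput. Geom.* 21.

Edelsbrunner, H. and Nikitenko, A. (2020). Average and expected distortion of Voronoi paths and scapes. arXiv:2012.03350.

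Gianella, M., Cabral, R., Harris, A. and De Iorio, M. (2026). Scalable Bayesian clustering for integrative analysis of multi-view data. arXiv:2408.17153.

Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli* 27.

Gusakova, A., Kabluchko, Z. and Thäle, C. (2022). The β-Delaunay tessellation II: the Gaussian limit tessellation. *Electron. J. Probab.* 27.

Lashkari, D. and Golland, P. (2007). Convex clustering with exemplar-based models. *NIPS*.

Lindsay, B. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.

Miller, J. and Harrison, M. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *JMLR* 15.

Nguyen, K., Ni, Y., Juarez-Colunga, E. and Müller, P. (2026). Distributional determinantal point process for repulsive clustering of distributions. arXiv:2607.21847.

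Petralia, F., Rao, V. and Dunson, D. (2012). Repulsive mixtures. *NIPS*.

Poon, C. and Peyré, G. (2019). Degrees of freedom for off-the-grid sparse estimation. arXiv:1911.03577.

Song, Z., Camerlenghi, F., Shen, W., Guindani, M. and Beraha, M. (2025). Repulsive priors via mixtures of projection determinantal point processes. arXiv:2510.08838.

Tarlow, D., Zemel, R. and Frey, B. (2008). Flexible priors for exemplar-based clustering. *UAI*.

Xu, Y., Müller, P. and Telesca, D. (2016). Bayesian inference for latent biologic structure with determinantal point processes (DPP). *Biometrics* 72.

---

# Supplementary Materials

## A Proofs

### A.1 Proof of Proposition 1

Here $o(1)$ refers to the separation tending to infinity, with $w,R_0,(\alpha_j)$ fixed. Consider $G=\sum_j\pi_j\delta_{\theta_j}$ with
$$\pi_j\ge\alpha_j/2,\qquad\theta_j\in\mathcal U,\qquad\|\theta_j-m_j\|\le R_0 .$$
These parameters form a compact convex set. Put $e_j=\pi_j\ell(\cdot,\theta_j)/\ell_G$. On the support of $P$ we have $\ell_G\ge c$. On the support of $P_i$, $i\ne j$, we have $e_j\le C\exp\{-w(\|m_i-m_j\|-3R_0)^2\}$.

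The EM update $\pi_j'=Pe_j$, $\theta_j'=P(xe_j)/Pe_j$ therefore satisfies $\pi_j'=\alpha_j+o(1)$ and $\theta'_j=m_j+o(1)$. By Schauder's theorem it has a fixed point $G^*$, at which $g(\theta_j)=0$ and $\nabla g(\theta_j)=0$. Each $\theta_j$ is the mean of a law dominated by $\mu$, so its coordinates are interior. It is eventually within $\varepsilon$ of $m_j$.

Fix $K$ so large that $P\phi_\theta\le Ce^{-w(K-3R_0)^2}<1$ whenever $\theta$ is farther than $K$ from every atom. On the ball $\|h\|\le K$ of $H$,
$$P\phi_{\theta_j+h}=\int e^{2w\langle x-m_j,h\rangle-w\|h\|^2}dP_j(x)+o(1)$$
in $C^2$ norm. The left side and the integral both have value one and gradient zero at $h=0$, so the error is $o(1)\|h\|^2$. Hoeffding's lemma bounds the integral by $\exp\{-w(1-2wR_0^2)\|h\|^2\}$. Hence $g(\theta_j+h)\ge c\|h\|^2$ on this ball. ∎

### A.2 Proof of Proposition 2

**Lemma 1 (Stability).** (a) A tame configuration has a solution. Every solution has finitely many zero slacks. A regular solution is the only solution.

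(b) Let labelled configurations converge, label by label, to a tame configuration with regular solution $\lambda$. Suppose that, for each $K$, the labels with $E_i^N\le K(1+\|Y_i^N\|)$ eventually lie in a fixed finite set. Then any solutions $\lambda^N$ converge to $\lambda$. Eventually they have the same support as $\lambda$, and their slacks off that support are bounded below by a positive constant.

*Proof.* If $\lambda$ is a solution and $\lambda'$ is feasible, then
$$Q(\lambda')-Q(\lambda)=\sum_i\lambda_i'\varsigma_i+\tfrac12\|y'-y\|^2 .$$
So solutions are minimizers, and a regular solution is unique.

Fix one reference point in each block, and take a solution of any subconfiguration containing them. Comparing $Q$ with its value at the reference points bounds $\|y\|$, because $\inf_iE_i>-\infty$. The slacks at the reference points then bound each $c_j$ from above. Hence there is a $K$, depending only on these bounds, such that every point with $E_i>K(1+\|Y_i\|)$ has slack greater than one.

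Minimize $Q$ over the finitely many other points together with the reference points. The Karush–Kuhn–Tucker conditions give a solution of the whole configuration. This proves (a).

In (b), $K$ can be chosen independently of $N$. Thus the slacks exceed one outside a fixed finite set of labels. Every limit point of $\lambda^N$ solves the limiting configuration, so it equals $\lambda$. The finitely many remaining slacks converge as well. ∎

The next lemma uses an anisotropic product version of Edelsbrunner's mixed complex. With exponential weights, the underlying tessellation is that of Gusakova et al. (2022).

**Lemma 2 (Mixed cells).** Let $W_1,\dots,W_k$ be linear maps from $\mathbb R^m$ to a Hilbert space. Let block $j$ consist of the points $(e+|\zeta|^2/2,\ W_j\zeta)$, where $(\zeta,e)$ runs over a Poisson process with intensity $d\zeta\,\chi_j(de)$. Suppose that the blocks are independent and that $\chi_j$ is a positive multiple of $\delta_0$ or of $\exp(\tau_je)\,de$. Then the conclusions of Proposition 2 hold with $\Lambda=(W_i^*W_j)$.

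*Proof.* For each $K$, the expected number of points with $e+|\zeta|^2/2\le K(1+|\zeta|)$ is finite. So the configuration is tame. For $x\in(\mathbb R^m)^k$, shift it by replacing $\zeta$ with $\zeta-x_j$ in block $j$. All shifts are tame, and each has the original law.

For $\eta_j\in\mathbb R^m$, consider the points of block $j$ that minimize $e_i+|\zeta_i-\eta_j|^2/2$. Almost surely, every such set has affinely independent $\zeta_i$. Indeed, any $m+1$ points are affinely independent and determine both $\eta_j$ and the common value. A further point attains that value with probability zero.

For a tuple $S=(S_1,\dots,S_k)$ of such sets, introduce the following objects.

* $\mathcal V(S)$ is the set of $\eta$ whose minimizing sets are exactly the $S_j$.
* $\Sigma(S)$ is the product of the simplices spanned by the $\zeta_i$, $i\in S_j$.
* $T(S)$ is the direction space of $\Sigma(S)$.

The set $\mathcal V(S)$ lies in a translate of $T(S)^\perp$.

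Let $\lambda$ be feasible, with block means $\bar\zeta_j=\sum\lambda_i\zeta_i$. Completing the square shows that $\lambda$ solves the configuration shifted by $x$ exactly when its support lies in the minimizing sets at $\eta=x-\Lambda(\bar\zeta-x)$. Thus solutions correspond to representations
$$(I+\Lambda)x=\eta+\Lambda\bar\zeta,\qquad\eta\in\mathcal V(S),\quad\bar\zeta\in\Sigma(S).$$
The map $(\eta,\bar\zeta)\mapsto\eta+\Lambda\bar\zeta$ has Jacobian $\det\Lambda_{T(S)}$, where $\Lambda_T$ is the compression of $\Lambda$ to $T$.

The solution is regular exactly when this determinant is positive and $\bar\zeta$ is in the relative interior of $\Sigma(S)$. Otherwise $x$ lies in one of countably many proper affine subspaces. By Fubini's theorem and stationarity, the solution at $x=0$ is almost surely regular.

The sets $\mathcal C(S)$ of shifts having a regular solution with support $S$ are disjoint. Their volumes are
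$$|\mathcal C(S)|=|\mathcal V(S)|\,|\Sigma(S)|\,\frac{\det\Lambda_{T(S)}}{\det(I+\Lambda)},$$
where the volumes on the right are taken in dimensions $\dim T(S)^\perp$ and $\dim T(S)$.

Fix $n=(n_1,\dots,n_k)$, and let $\mathcal O$ be a product of centered balls with total volume one. By Campbell's formula, $\Pr(\kappa=n)$ is the expected sum of $|\mathcal C(S)|$ over tuples with $|S_j|=n_j+1$ and centroid in $\mathcal O$. Weight the spaces $T(S)$ in this sum by $|\mathcal V(S)||\Sigma(S)|$ and take expectations. This defines a measure on a product of Grassmannians.

This measure does not depend on $\Lambda$. It is finite, as the choice $\Lambda=I$ shows. It is invariant under separate orthogonal transformations of the blocks, so it is a multiple of the uniform law.

Let $O$ be block diagonal with independent Haar orthogonal blocks. The uniform average of $\det\Lambda_T$ is the expectation of any principal minor of $O^\top\Lambda O$ with $n_j$ indices in block $j$. The sum of all these minors is the coefficient of $z^n$ in $\det(I+ZO^\top\Lambda O)$. That determinant equals $\det(I+Z\Lambda)$, since $Z$ commutes with $O$. Hence
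$$\Pr(\kappa=n)=a_n\,\frac{[z^n]\det(I+Z\Lambda)}{\det(I+\Lambda)},$$
with $a_n$ independent of $\Lambda$.

Now take $\Lambda=\mathrm{diag}(b_1I,\dots,b_kI)$. The probabilities sum to one, so
$$\sum_na_n\prod_j\binom m{n_j}b_j^{n_j}=\prod_j(1+b_j)^m\qquad\text{for all }b_j>0 .$$
Every $a_n$ therefore equals one. ∎

Lemma 2 proves Proposition 2 in case (F). In case (I), tameness follows because Gaussian marks satisfy $\mathbb Ee^{K\|Y\|}<\infty$ for all $K$.

To prove regularity in case (I), take a solution and let $S$ be its finite set of zero slacks. It lies in a window $\{E\le n\}$ for some integer $n$. Given the numbers of points in this window and their marks, the energies have a joint density. The vector $(E_i)_{i\in S}$ is the image of $(c,\lambda)$ under the affine map
$$(c,\lambda)\mapsto\Big(c_{j(i)}-\big\langle\textstyle\sum_l\lambda_lY_l,\,Y_i\big\rangle\Big)_{i\in S},$$
whose domain has dimension $|S|$. If regularity fails, either this map is singular or some $\lambda_i$ with $i\in S$ is zero. In both cases the energies lie in a finite union of proper affine subspaces. This has probability zero.

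Finally, write the marks as $Y=M_jA_j^{-1/2}\zeta$, where $\zeta$ has independent $N(0,1/\tau_j)$ coordinates. Define $Y^{(m)}$ by keeping the first $m$ coordinates $\zeta^{(m)}$. With $e=E-|\zeta^{(m)}|^2/2$, the intensity of $(\zeta^{(m)},e)$ is a multiple of $\exp(\tau_je)\,d\zeta\,de$. So Lemma 2 applies, with a compression $\Lambda^{(m)}$ of $\Lambda$.

We have $Y^{(m)}\to Y$ almost surely. By Lévy's inequality, $\sup_m\|Y^{(m)}\|$ has all exponential moments. Lemma 1(b) then shows that the supports eventually coincide. Since $\Lambda^{(m)}\to\Lambda$ in trace norm, (2) passes to the limit. ∎

### A.3 Proof of Proposition 3

In case (F), take $u_{N,j}=0$. The points $N^{1/p}A_j^{1/2}(X_i-\theta_j)$ converge to independent homogeneous Poisson processes. The last assertion follows from $\|Y_i\|^2\le CE_i$.

In case (I), fix $j$ and drop it from the notation. Regard $\mu$ as the law of $h=x-\theta$. Its coordinates are independent and uniform on intervals $I_i$ that contain zero in their interiors. Write $\sigma h=(\sigma_ih_i)_i$. Differentiation gives
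$$A=2w\pi I-T,\qquad\langle h,Th\rangle=4w^2\pi\int\langle x-\theta,h\rangle^2\phi_\theta\,dP .$$
Since $g(\theta)=0$ and $\nabla g(\theta)=0$, the measure $\phi_\theta P$ is a probability with mean $\theta$. Its density is bounded. Bounding a variance by a second moment gives
$$|\langle h,T\tilde h\rangle|\le C\|\sigma h\|\|\sigma\tilde h\|,\qquad\|Mh\|\le\|Dh\|\le C\|\sigma h\|.\tag{A.1}$$

**Small balls.** Let $v(u)=\mu(q\le u)$. The event that $|h_i|\le cn^{-s}$ for all $i\le n$ has probability at least $\prod_{i\le n}c(i/n)^s\ge e^{-Cn}$. On it, $\|h\|^2\le Cn^{1-2s}$. Conversely, the volume of an $n$-dimensional ball gives $\mu(\|h\|\le\varepsilon n^{1/2-s})\le(C\varepsilon)^n$. Hence $-\log v(u)\asymp u^{-1/(2s-1)}$ as $u\to0$.

A product of uniform laws on intervals is log-concave (Borell, 1974), and $q$ is convex. So $\log v$ is concave. Let $t(u)$ be its right derivative. Concavity gives
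$$t(u)\asymp u^{-2s/(2s-1)},\qquad v(u+x)\le v(u)e^{t(u)x}\quad\text{for all real }x.\tag{A.2}$$
Define $u_N$ by $Nf(\theta)v(u_N)=1$. Then $u_N\asymp r_N^2$, and $t(u)\asymp t_N$ on $[u_N/2,2u_N]$.

**Exponential intensity.** Fix an integer $n$. For small $u$, the condition $q\le u$ already forces $h_i\in I_i$ for $i\le2n$. Integrating out these coordinates gives
$$v(u)=c_n\int(u-\underline q)_+^n\,d\mu,$$
where $\underline q$ is the minimum of $q$ over them. By Minkowski's inequality, $v^{1/n}$ is convex near zero.

Its tangent inequality gives $v(u+x/t(u))\ge v(u)(1+x/n)_+^n$ for fixed $x$ and small $u$. Combine this with (A.2) and let $n\to\infty$. As $u\to0$,
$$\frac{v(u+x/t(u))}{v(u)}\to e^x,\qquad\frac{t(u+x/t(u))}{t(u)}\to1.\tag{A.3}$$
The second limit follows from the first by concavity. For weighted sums of independent variables, such Gumbel limits go back to Davis and Resnick (1991).

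Write $t=t(u)$ and $\mu_u=\mu(\cdot\mid q\le u)$. Put $\psi_n=(u-q)_+^n/n!$, with $\psi_0=1\{q<u\}$. For $l\ge1$,
$$\int\psi_l\,d\mu=\int_0^\infty\frac{x^{l-1}}{(l-1)!}\,v(u-x)\,dx\le v(u)\,t^{-l}.\tag{A.4}$$
By (A.3) and dominated convergence, the ratio of the two sides tends to one.

**Gaussian marks in finitely many directions.** Let $e$ have finitely many nonzero coordinates, and put $\chi=\langle Ah,e\rangle=\partial_eq$. For small $u$, integration by parts along $e$ has no boundary term. It gives
$$\int\chi^l\psi_n\,d\mu=(l-1)\langle Ae,e\rangle\int\chi^{l-2}\psi_{n+1}\,d\mu,$$
with zero on the right when $l=1$. By (A.4), the moments of $\sqrt t\,\chi$ under $\mu_u$ converge to those of $N(0,\langle Ae,e\rangle)$, and are bounded by them.

Let $J_m$ project onto the first $m$ coordinates, and let $A_m$ be the compression of $A$ to them. Put $\Gamma_m=A_m^{-1}J_mA$. We have shown that $\sqrt t\,\Gamma_mh\Rightarrow N(0,A_m^{-1})$.

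**The remaining coordinates.** As a function of $h_i$ alone, $q$ equals $\frac12A_{ii}(h_i-b_i)^2$ plus a constant. By (A.1), $|b_i|\le C\sigma_i\|\sigma h\|$. Let $b_i'$ be the point of $I_i$ nearest to $b_i$, and put $\chi_i=h_i-b_i'$. Then $|b_i'|\le|b_i|$ and $\chi_i\,\partial_iq\ge A_{ii}\chi_i^2$.

The integral of $\partial_i(\chi_i^{2l-1}\psi_{n+1})$ over $I_i$ is nonnegative, because $\chi_i\ge0$ at the right endpoint and $\chi_i\le0$ at the left. Therefore
$$A_{ii}\int\chi_i^{2l}\psi_n\,d\mu\le(2l-1)\int\chi_i^{2l-2}\psi_{n+1}\,d\mu .$$
Write $[\,\cdot\,]_l$ for the norm in $L^{2l}(\mu_u)$. Iterating and using (A.4) gives $[\chi_i]_l\le C\sqrt{l/t}$, uniformly in $i$.

Put $h''=h-J_mh$ and $\varepsilon_m^2=\sum_{i>m}\sigma_i^2$. We have $h-\Gamma_mh=h''+A_m^{-1}J_mTh''$. By (A.1) and Minkowski's inequality,
$$[\sigma(h-\Gamma_mh)]_l\le C[\sigma h'']_l\le C\varepsilon_m\big(\sqrt{l/t}+[\sigma h]_l\big),$$
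with $C$ independent of $m$. We also have $[\Gamma_mh]_l\le C_m\sqrt{l/t}$ for small $u$. Choosing one $m$ with $C\varepsilon_m<1/2$ gives $[\sigma h]_l\le C\sqrt{l/t}$ for all $l$ and all small $u$.

Consequently,
$$\mu_u\big(\sqrt t\,\|Mh\|>y\big)\le2e^{-cy^2},\qquad\sqrt t\,[M(h-\Gamma_mh)]_1\le C\varepsilon_m .$$
The operators $A^{1/2}A_m^{-1}J_mA^{1/2}$ are orthogonal projections increasing to $I$. So $MA_m^{-1}J_mM^*\to MA^{-1}M^*$ in trace norm. It follows that $\sqrt t\,Mh\Rightarrow N(0,MA^{-1}M^*)$ under $\mu_u$.

**Conclusion.** Pass to a subsequence along which $t(u_N)/t_N\to\tau\in(0,\infty)$, for every block. By (A.3) and continuity of $f$ at $\theta$,
$$N\Pr(E\le x,\ Y\in\cdot)\to e^{\tau x}\,N(0,MA^{-1}M^*/\tau)$$
weakly, for every $x$. The windows of different blocks involve disjoint parts of $\mathcal U$. The Poisson limit theorem for binomial processes gives the joint convergence.

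For the last assertion, note that $\|Y\|^2\le C(E+t_Nu_N)$ and $t_Nu_N\to\infty$. So a point with $0<E\le K(1+\|Y\|)$ has $E+1\le t_Nu_N$ for large $N$. In this range $t(u)\asymp t_N$. By (A.2) and the tail bound, the expected number of such points with $E>n_0$ is at most
$$C\sum_{n\ge n_0}e^{Cn}\exp\{-c(n/K-1)_+^2\}.$$
This tends to zero as $n_0\to\infty$, uniformly in large $N$. ∎

### A.4 Proof of Theorem 1

**Linear independence.** Suppose that $\sum_j(b_j\phi_{\theta_j}+D_jh_j)=0$ in $L^2(P)$. Let $\psi(x)=\Psi(F_x)$ in (F), and $\psi(x)=x$ in (I). Put $y_j=\psi(\theta_j)$ and $v_j=\pi_j\,d\psi(\theta_j)h_j$. The function
$$u(y)=\sum_j\big(b_j+2w\langle y-y_j,v_j\rangle\big)e^{-w\|y-y_j\|^2}$$
represents the functional $\varphi\mapsto\sum_j\{b_j\varphi(y_j)+\partial_{v_j}\varphi(y_j)\}$ in the Gaussian reproducing kernel Hilbert space.

Since $u\circ\psi$ vanishes near each $\theta_j$ in $\mathcal U$, this functional vanishes at $u$ itself. Hence $u=0$ everywhere. Restrict $u$ to lines through the origin on which the $y_j$ have distinct projections. Independence of exponentials over polynomials gives $v_j=0$ and $b_j=0$. So the $\phi_{\theta_j}$ are linearly independent, and $B$ and $\Lambda$ are injective.

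**Likelihood estimates.** For $\theta\in V_j$, write $h=h(\theta)=\theta-\theta_j$. Assumption 2 and compactness give $g\asymp\|h\|^2$. For a mixing measure $G$, define
$$\phi_G=\ell_G/\ell_{G^*},\qquad R_N(G)=-\mathbb P_N\log\phi_G,\qquad g_G(\theta)=1-\mathbb P_N(\phi_\theta/\phi_G),$$
$$b_j=G(V_j)-\pi_j,\qquad\bar h_j=\pi_j^{-1}\int_{V_j}h\,dG,\qquad \mathsf d(G)^2=|b|^2+\int\|h\|^2dG,$$
and $\xi_G=\sum_j(b_j\phi_{\theta_j}+D_j\bar h_j)$. Taylor's formula gives $\phi_G=1+\xi_G+O(\mathsf d^2)$ and $\xi_G=O(\mathsf d)$ in supremum norm.

The functions $\phi_G$ are uniformly bounded above and below, and $u-1-\log u\asymp(u-1)^2$ on compact subsets of $(0,\infty)$. Hence, with deterministic constants,
$$R_N(G)-R_N(G')-\int g_{G'}\,dG\asymp\|\phi_G-\phi_{G'}\|_N^2,\qquad\int g_{G'}\,dG'=0.\tag{A.5}$$

We use two empirical facts. First, $\sup_\theta|(\mathbb P_N-P)\phi_\theta|=o_P(1)$, by compactness and equicontinuity. Second, $\mathbb P_N-P$ is $O_P(N^{-1/2})$ on $\phi_{\theta_j}$, $\nabla\phi_{\theta_j}$, their pairwise tensor products, and $\nabla^2\phi_{\theta_j}$. This is Chebyshev's inequality in Hilbert space. In (I), the Hessian is a scalar multiple of $I$ plus a Hilbert–Schmidt operator, and we treat the two parts separately.

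Taylor's formula now gives, for $\theta\in V_j$,
$$g_{G^*}(\theta)-g_{G^*}(\theta_j)=g(\theta)+O_P(N^{-1/2}\|h\|)+O\big(\min\{\|h\|^3,o_P(1)\}\big).$$
The last term is uniformly $o_P(\|h\|^2)$. We also have
$$g_G(\theta)=g_{G^*}(\theta)+\mathbb P_N\{\phi_\theta(\phi_G-1)/\phi_G\},\qquad g_{G^*}(\theta_j)=O_P(N^{-1/2}),\qquad\sum_j\pi_jg_{G^*}(\theta_j)=0 .$$
The following bounds therefore hold uniformly, with probability tending to one. In them, $c$ is deterministic and $C=O_P(1)$.
$$c\|h\|^2-C(\mathsf d^2+N^{-1})\le g_G(\theta)-g_G(\theta_j)\le C(\|h\|^2+\mathsf d^2+N^{-1}),\tag{A.6}$$
$$\int g_{G^*}\,dG=\int g\,dG+O_P(\mathsf dN^{-1/2})+o_P(\mathsf d^2),\tag{A.7}$$
$$c\,\mathsf d^2-C/N\le R_N(G)\le C(\mathsf d^2+N^{-1}).\tag{A.8}$$
For (A.8), use (A.7) and (A.5) with $G'=G^*$, together with $|b|\le C\|\phi_G-1\|_N+C\int\|h\|\,dG$. The last inequality holds with a deterministic constant, by linear independence of the $\phi_{\theta_j}$.

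If $\|h\|$, $\mathsf d(G)$ and $\mathsf d(G')$ are at most $r\le1$, the same identities give
$$\begin{aligned}\pi_j\{g_G(\theta)-g_G(\theta_j)\}&=q_j(h)+\langle D_jh,\xi_G\rangle+O_P(r^3+rN^{-1/2}),\\ g_G(\theta_j)&=\langle\phi_{\theta_j},\xi_G\rangle+O_P(r^2+N^{-1/2}).\end{aligned}\tag{A.9}$$
Projecting $\xi_G-\xi_{G'}$ orthogonally to the $\phi_{\theta_j}$ gives
$$\Big\|\sum_jM_j\{\bar h_j(G)-\bar h_j(G')\}\Big\|^2\le2\|\phi_G-\phi_{G'}\|_N^2+O_P(r^4+r^2N^{-1/2}).\tag{A.10}$$

**Passing to subsequences.** Put $\omega_N=r_Nt_N$. Since $p\ge3$ in (F) and $s>3/2$ in (I),
$$r_N^2t_N\ge1,\qquad t_N(r_N^3+r_NN^{-1/2})\to0,\qquad\omega_N^2\log N=o(N).\tag{A.11}$$

It suffices to prove each claim along a further subsequence of an arbitrary subsequence. Label the points (3) by block and by the rank of their energy. By Proposition 3, we may assume that these points, the suprema in that proposition, and the normalized empirical errors above converge jointly in law.

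Apply Skorokhod's representation to these variables, and draw each data set conditionally on them. The convergence is then almost sure. Fix a realization. Constants may now depend on it, all $O_P$ bounds become $O$ bounds, and the hypotheses of Lemma 1(b) hold. Let $\lambda$ be the regular solution of the limit configuration.

**Proof of (i).** Write $\hat G=\hat G_N$, $\hat S=\hat S_N$ and $\hat g=g_{\hat G}$. Each block contains an observation with $\|h\|\le Cr_N$. Comparing $\hat G$ with weights $\pi_j$ on these observations in (A.8) gives $\mathsf d(\hat G)\le Cr_N$. In particular, $\hat S$ meets every cell.

Optimality means that $\hat g\ge0$ on the sample, with equality on $\hat S$. Apply the upper bound in (A.6) at the observations just mentioned, and the lower bound on $\hat S$. This gives
$$|\hat g(\theta_j)|\le Cr_N^2,\qquad\|h\|\le Cr_N\ \text{ on }\hat S,\qquad\hat g\ge c\|h\|^2-Cr_N^2.\tag{A.12}$$

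For $X_i\in V_j$, let $\hat\lambda_i=\hat G\{X_i\}/\hat G(V_j)$, and put $y_N=\sum_i\hat\lambda_iY_i$. By (A.12) and the second line of (A.9), the projection of $\xi_{\hat G}$ on the span of the $\phi_{\theta_j}$ is $O(r_N^2+N^{-1/2})$. Therefore, in $L^2(P)$,
$$\xi_{\hat G}=t_N^{-1/2}y_N+O(r_N^2+N^{-1/2}).$$

Let $m_N\to\infty$ sufficiently slowly. The first line of (A.9) and (A.11) give, for suitable constants $c_{N,j}$,
$$t_N\pi_j\hat g(X_i)=E_i+\langle y_N,Y_i\rangle-c_{N,j}+o(1),$$
uniformly over $X_i\in V_j$ with $\|h\|\le m_Nr_N$. Absorb the error into $E_i$. Then $\hat\lambda$ is an exact solution of a configuration to which Lemma 1(b) applies.

Eventually, $\hat S$ consists of the observations whose labels support $\lambda$, and $\hat\lambda\to\lambda$. Together with Proposition 2 and (A.12), this proves (i).

Lemma 1(b) and (A.12) also give, for every $X_i\in V_j\setminus\hat S$ and $\theta'\in\hat S\cap V_j$,
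$$\hat g(X_i)\ge c/t_N,\qquad\|X_i-\theta'\|\le C\{\hat g(X_i)^{1/2}+r_N\}\le C\omega_N\,\hat g(X_i).\tag{A.13}$$
By regularity, support points in one block have distinct limiting marks. So the points of $\hat S$ are at least $ct_N^{-1/2}$ apart.

**Prior estimates.** Schur complements of the kernel $L$ are at most one. Hence $\varrho(S\cup T)\le\varrho(S)\le1$.

If $|S|$ is bounded and its points are at least $r$ apart, then $\det\mathbf L_S\ge cr^C$. To see this, let $y_0,\dots,y_n$ be embedded points of $S$. The function
$$y\mapsto e^{-\gamma\|y\|^2}\prod_{i\ge1}\langle y-y_i,\,y_0-y_i\rangle$$
has bounded norm in the reproducing kernel Hilbert space of $L$. It vanishes at $y_1,\dots,y_n$ and is at least $cr^{2n}$ at $y_0$. This bounds each successive Schur complement from below.

Let $G^\circ$ have support $S^\circ$ of bounded size in the sample, with weights bounded below. Changing its weights by $O(1/N)$ changes $NR_N$ by $O(1)$. Since $\sum_SN^{-|S|}\le e$, every set $\mathcal B$ of mixing measures satisfies
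$$\Pi_N(\mathcal B)\le\frac{N^C}{\varrho(S^\circ)}\sup_{G\in\mathcal B}\varrho(\operatorname{supp}G)\,e^{-N\{R_N(G)-R_N(G^\circ)\}}.\tag{A.14}$$

If $S\subset\operatorname{supp}G$ meets every cell, define $G^S$ by restricting $G$ to $S$ and rescaling within each cell to preserve $G(V_j)$.

**Lemma 3 (Deleting atoms).** Fix $n$, and let $m_N\to\infty$. Let $\mathcal B_N$ be a set of mixing measures on the sample with $G(V_j)\ge\pi_j/2$ for all $j$. Suppose that the support of each $G\in\mathcal B_N$ has a proper subset $S$ of size $n$, meeting every cell, such that
$$N\{R_N(G)-R_N(G^S)\}\ge m_N\,G(S^c).$$
Then $\Pi_N(\mathcal B_N)\to0$.

*Proof.* Fix $S$ and a disjoint set $T$ of $l\ge1$ observations, with $l_j$ of them in $V_j$. Under the Dirichlet law on $S\cup T$, the measure $G^S$ is independent of the fractions $G(T\cap V_j)/G(V_j)$. Relative to the Dirichlet law on $S$, the law of $G^S$ has density
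$$\frac{\prod_jG(V_j)^{al_j}}{\mathbb E\prod_jG(V_j)^{al_j}}\le\Big\{\mathbb E\min_jG(V_j)^a\Big\}^{-l}\le C^l,$$
by Jensen's inequality. At least one of the fractions stochastically dominates a variable $\beta\sim\mathrm{Beta}(a,an)$.

The pair $(S,T)$ therefore contributes at most
$$\Pi_N(\operatorname{supp}G=S)\,(C/N)^l\,\mathbb Ee^{-cm_N\beta}.$$
Summing over $T$ and then over $S$ gives $\Pi_N(\mathcal B_N)\le e^C\,\mathbb Ee^{-cm_N\beta}\to0$. ∎

Given $G$, each observation is allocated to a set $\mathcal A$ of atoms with probability at least $cG(\mathcal A)$. Thus a set with mass bounded below receives a positive fraction of the sample, with probability tending to one.

**Proof of (ii).** We use only the prior estimates above and the condition
$$\log N+\log\{1/\varrho(\hat S)\}=o(N/\omega_N^2).\tag{A.15}$$
For $U=0$, it follows from (A.11) and the separation of $\hat S$. Choose $\epsilon_N$ such that $\epsilon_N\omega_N\to0$ and the left side of (A.15) is $o(N\epsilon_N^2)$. By (A.14), the posterior concentrates on
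$$\mathcal G_N=\{G\text{ on the sample}:R_N(G)\le R_N(\hat G)+\epsilon_N^2\}.$$

Let $G\in\mathcal G_N$. By (A.5) and (A.8),
$$\int\hat g\,dG\le\epsilon_N^2,\qquad\|\phi_G-\phi_{\hat G}\|_N\le C\epsilon_N,\qquad\mathsf d(G)\le Cr_N .$$
By (A.13), $G(\hat S^c)\le Ct_N\epsilon_N^2\to0$. So we can define $G'$ by restricting $G$ to $\hat S$ and restoring the cell masses. Again by (A.13),
$$\|\phi_G-\phi_{G'}\|_\infty\le C\omega_N\int\hat g\,dG\le\epsilon_N .$$
Hence $\|\phi_{G'}-\phi_{\hat G}\|_N\le C\epsilon_N=o(t_N^{-1/2})$.

Let $\lambda'$ be the weights of $G'$, normalized within cells. By (A.10) and (A.11), $\sum_i(\lambda_i'-\hat\lambda_i)Y_i\to0$. Regularity gives $\lambda'-\hat\lambda\to0$. Therefore
$$\sup_{G\in\mathcal G_N}\|G-\hat G\|_{TV}\to0.\tag{A.16}$$
In particular, every $G\in\mathcal G_N$ eventually gives each point of $\hat S$ a weight bounded below.

It remains to exclude further atoms. The function $g_{G'}-\hat g$ is $C\epsilon_N$-Lipschitz. So, for $X_i$ and $\theta'$ as in (A.13),
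$$g_{G'}(X_i)-g_{G'}(\theta')\ge(1-C\epsilon_N\omega_N)\,\hat g(X_i)\ge c/t_N .$$
By (A.5),
$$R_N(G)-R_N(G')\ge\int g_{G'}\,d(G-G')\ge c\,G(\hat S^c)/t_N .$$
Since $N/t_N\to\infty$, Lemma 3 gives $\Pi_N(\operatorname{supp}G=\hat S)\to1$. All these atoms are occupied with probability tending to one. Setting $z_1=\dots=z_k$ in (2) gives the Bernoulli representation.

**Proof of (iii).** By (A.16), it suffices to prove concentration on $\mathcal G_N$ for some $\epsilon_N=o(1/\omega_N)$.

Under a DP with concentration $\alpha$, the weights on $\hat S$ and the remaining mass have law $\mathrm{Dirichlet}(\alpha/N,\dots,\alpha/N,\ \alpha-\alpha|\hat S|/N)$. A total variation ball of radius $1/N$ around $\hat G$ thus has prior mass at least $N^{-C}$. This gives $\Pi_N(\mathcal G_N^c)\le N^Ce^{-N\epsilon_N^2}\to0$.

For the dDPP without $N^{-|S|}$, the same bound holds with an additional factor $\det(I+\mathbf L)$. We show that its logarithm is $o(N/\omega_N^2)$. Suppose that all feature vectors $L(\cdot,x)$ are within $\eta$ of a subspace of dimension $m$. Splitting the Gram matrix along this subspace gives
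$$\log\det(I+\mathbf L)\le m\log(1+N)+N\eta^2 .$$

In (F), use cubic Taylor approximations on a grid of mesh $N^{-1/(p+8)}$. The bound becomes $O(N^{p/(p+8)}\log N)=o(N^{1-2/p})$.

In (I), use the feature map $e^{-\gamma\|x\|^2}\bigoplus_l(2\gamma)^{l/2}x^{\otimes l}/\sqrt{l!}$. Keep the first $J$ coordinates of $x$ and the degrees $l\le n$. Then $m\le(J+1)^n$ and $\eta^2\le CJ^{1-2s}+C^n/n!$. Taking $J\sim e^{\sqrt{\log N}}$ and $n\sim\frac12\sqrt{\log N}$ gives the bound $O(Ne^{-\sqrt{\log N}})$, which suffices. ∎

### A.5 Proof of Theorem 2

**Weak repulsion.** The points of $\hat S$ are $ct_N^{-1/2}$-separated, so
$$\log\{1/\varrho(\hat S)\}\le C\log N+CU(ct_N^{-1/2}).$$
In (F), $N/\omega_N^2=r_N^{2-p}$, and (A.15) holds if $U(r)=o(r^{2-p})$. In (I), $t_N$ and $\omega_N$ are powers of $\log N$, and (A.15) holds if $U(r)=O(r^{-\nu})$. In both cases the proof of Theorem 1(ii) applies.

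**Strong repulsion.** We keep the subsequence convention of Section A.4. Both sufficient conditions imply that $U(Kr_N)/(Nr_N^2)\to\infty$ for every fixed $K$. In (I), this uses $s-1/2>1$.

Apply (A.14) with $G^\circ$ giving weight $\pi_j$ to the observation nearest $\theta_j$. We have $R_N(G^\circ)\le Cr_N^2$, $\varrho(S^\circ)\ge c$ and $\log N=o(Nr_N^2)$. By (A.8), the posterior concentrates on measures with $\mathsf d(G)\le Cr_N$ whose atoms are at least $m_Nr_N$ apart, for some slowly growing $m_N\to\infty$.

Such a measure has an atom within $Cr_N$ of each $\theta_j$. Let $S$ consist of these $k$ atoms. Every other atom has $\|h\|\ge m_Nr_N/2$. Since $\mathsf d(G^S)\le Cr_N$, (A.5) and (A.6) give
$$R_N(G)-R_N(G^S)\ge(cm_N^2-C)\,r_N^2\,G(S^c).$$
By Lemma 3, there are no other atoms, with posterior probability tending to one. The $k$ atoms have weights tending to the $\pi_j$, so they are occupied.

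**Critical repulsion.** Let $3\le p<\infty$ and $U(r)=O(r^{2-p})$. Fix a vector $e$ with $q_1(e)=1$ and a large number $K$. In this part, constants are deterministic and independent of $K$. Consider the event on which both of the following hold:

* no observation satisfies $q_1(X_i-\theta_1)<K^2r_N^2$;
* there is an observation within $r_N$ of each of the points $\theta_1\pm Kr_Ne$, $\theta_2,\dots,\theta_k$.

By the Poisson limit, its probability tends to a positive number. We work on this event, up to sets of vanishing probability.

Let $G^\circ$ give these observations the weights $\pi_1/2,\pi_1/2,\pi_2,\dots,\pi_k$. The two displacements from $\theta_1$ cancel up to $2r_N$, so $\|\phi_{G^\circ}-1\|_\infty\le Cr_N$. By (A.5) and (A.7),
$$R_N(G^\circ)\le(K^2+CK)r_N^2 .$$
Also $\log\{1/\varrho(S^\circ)\}\le Cr_N^{2-p}=CNr_N^2$. By (A.14), the posterior concentrates on measures with $R_N(G)\le(K^2+CK)r_N^2$, for a larger $C$.

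For such $G$, (A.8) gives $\mathsf d(G)\le CKr_N$. The empty region around $\theta_1$ and (A.7) give $\int g_{G^*}\,dG\ge(K^2-o_P(1))r_N^2$. Then (A.5) gives $\|\phi_G-1\|_N^2\le CKr_N^2$. Since $B$ is a positive definite matrix, (A.10) gives
$$\|\bar h_1\|\le C\sqrt K\,r_N .$$

Suppose that one atom carries a fraction $1-\eta$ of $G(V_1)$. Every atom in $V_1$ has $\|h\|\ge cKr_N$, so the Cauchy–Schwarz inequality gives
$$\|\bar h_1\|\ge\{c(1-\eta)-C\sqrt\eta\}Kr_N .$$
For large $K$, the last two displays force $\eta$ to be bounded away from zero. The atoms in $V_1$ can then be divided into two groups, each with mass bounded below. Both groups are occupied, as is every other cell. Hence $\Pi_N(k_N>k)\to1$ on events of probability bounded away from zero, and the posterior is not consistent.

**Dimensions one and two.** The bound (A.8) does not require $p\ge3$. Put $v_N=N^{-(kp+k-1)/2}$.

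For large $K$, each ball of radius $KN^{-1/2}$ around a $\theta_j$ contains at least $N^{1-p/2}$ observations, with probability close to one. Choose one atom from each ball, and weights with $|b|\le N^{-1/2}$. By (A.8), the integral of $e^{-NR_N}$ against the unnormalized prior is at least $v_N/O_P(1)$.

Again by (A.8), $e^{-NR_N(G)}\le O_P(1)\,e^{-cN\mathsf d(G)^2}$ uniformly in $G$. Measures with $G(V_j)<\pi_j/2$ for some $j$ contribute $O_P(e^{-cN})$. These include all measures with fewer than $k$ atoms.

Among the remaining measures, consider those with $m>k$ atoms. The expected integral of $e^{-cN\mathsf d^2}$ over them is at most
$$\frac1{m!}\,\mathbb E\big[e^{-cN\mathsf d(G_m)^2};\ G_m(V_j)\ge\pi_j/2\text{ for all }j\big],$$
where $G_m$ has $m$ independent atoms with law $P$ and Dirichlet weights. Condition on the cells of the atoms and on their weights $\lambda_i$ normalized within cells. Since $\mathsf d^2\ge|b|^2+c\sum_i\lambda_i\|h_i\|^2$, we can bound three independent factors.

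* By the density bound in the proof of Lemma 3, integrating over the cell masses gives at most $C^mN^{-(k-1)/2}$.
* The heaviest atom in each cell has $\lambda_i\ge1/m$. As $f$ is bounded, integrating its location gives at most $C(m/N)^{p/2}$.
* At least one atom remains. Its factor is at most $\min\{1,C(N\min_i\lambda_i)^{-p/2}\}$, whose expectation $\eta_{N,m}$ tends to zero for fixed $m$.

The total is at most
$$v_N\sum_{m>k}\frac{C^mm^{kp/2}}{m!}\,\eta_{N,m}=o(v_N),$$
by dominated convergence. By Markov's inequality, the posterior concentrates on measures with $k$ atoms and weights at least $\pi_j/2$. These atoms are occupied, which proves (a).

For Remark 1, replace the sums over observations by integrals against the fixed base measure. Each of the $k$ balls then has mass of order $N^{-p/2}$, and both bounds hold for every finite $p$. ∎
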